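\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{On the Entropy Cone of Three Gaussian Random Variables: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint differential entropies of three random variables form a vector in $\R^7$ that satisfies six submodular inequalities. Shadbakht and Hassibi showed that the closed convex cone generated by three scalar Gaussian random variables is the whole region defined by these inequalities, and hence the entropy region of three arbitrary continuous random variables. In this paper we prove their theorem with one $3\times3$ covariance matrix and one application of the intermediate value theorem. The proof shows that convex combinations are not needed: a generic point of the region is exactly a positive multiple of a single scalar Gaussian entropy vector. We also determine which boundary points are lost if the closure is not taken. Finally, the same matrix shows that the normalized entropy vectors of three vector-valued Gaussian random variables are dense in the region, contrary to a conjecture of Shadbakht and Hassibi.
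\end{abstract}

\section{Introduction}

The joint entropies that $n$ random variables can have make up their entropy region, which governs both information inequalities and the capacity of networks. Gaussian entropies are logarithms of principal minors and are easy to compute, so it is natural to ask how much of the region they account for. We consider this question for $n=3$.

Let $X_1,X_2,X_3\in\R^T$ have a joint density and finite differential entropies $h(X_s)$, $\emptyset\neq s\subseteq\{1,2,3\}$. With the normalization of \cite{SH}, their \emph{entropy vector} $g\in\R^7$ is
\begin{equation}\label{eq:g}
g_s=\frac{2}{T}\,h(X_s)-|s|\log 2\pi e ,
\end{equation}
where logarithms are natural. For jointly Gaussian variables with positive definite covariance matrix $R$, this reads $g_s=\frac1T\log\det R_s$, where $R_s$ is the block principal submatrix indexed by $s$. Multiplying each $X_i$ by $e^{\mu_i/2}$ adds $\sum_{i\in s}\mu_i$ to $g_s$, so the constant term in (\ref{eq:g}) has no effect on the regions below.

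We write $\cH$ for the set of all entropy vectors, with $T$ arbitrary, $\cG$ for those of jointly Gaussian variables, and $\cS$ for those of scalar ($T=1$) jointly Gaussian variables. For any $g\in\R^7$ and $\{i,j,k\}=\{1,2,3\}$, put
\begin{equation}\label{eq:I}
I_{ij}=g_i+g_j-g_{ij},\qquad I_{ij|k}=g_{ik}+g_{jk}-g_k-g_{123},
\end{equation}
and let $\Gamma$ be the closed convex cone on which these six quantities are nonnegative. For an entropy vector they are $2/T$ times the mutual informations $I(X_i;X_j)$ and $I(X_i;X_j|X_k)$. Therefore
\begin{equation}\label{eq:chain}
\cS\subseteq\cG\subseteq\cH\subseteq\Gamma .
\end{equation}
It is well known that no other inequalities constrain $\cH$ \cite{ZY,Chan}, and \cite{SH} takes $\Gamma$ as the description of the continuous entropy region. For completeness, the Appendix verifies that $\cH=\Gamma$, even if only $T=1$ is allowed. None of our Gaussian arguments uses this fact.

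The main result of Shadbakht and Hassibi \cite[Theorem 6]{SH} is that the closed convex cone generated by $\cS$ is all of $\Gamma$. Our proof rests on a count of parameters. A $3\times3$ covariance matrix has six of them, and they can be chosen by an explicit formula to match six entries of $tg$, for any $g\in\Gamma$ and $t>0$. The scale $t$ is a seventh parameter. For generic $g$, a change of sign between small and large $t$ shows that it can be used to match the seventh entry.

Section \ref{sec:known} reviews the earlier proofs. Section \ref{sec:main} states our results and then proves them, and Section \ref{sec:disc} discusses some consequences.

\section{Some Known Results}\label{sec:known}

The proof in \cite{SH} derives a block structure for the covariance matrix from KKT conditions. It then fixes the entropies of single variables and of pairs, and maximizes $g_{123}$ over a time-sharing parameter. The maximization requires the analysis of a function of one variable in seven cases.

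A shorter route goes through extreme rays. In dual form, the theorem says that every multiplicative inequality among the principal minors of $3\times3$ positive definite matrices follows from the Hadamard--Fischer inequalities. This form goes back to Johnson and Barrett \cite{JB}. Hall and Johnson \cite[Theorem 1 and Example 1]{HJ} prove it by finding the asymptotics of the principal minors of $M^*M+\varepsilon I$, applying them to five matrices $M$, and listing the extreme rays of the resulting polyhedral cone. Chan, Guo and Yeung \cite[Proposition 1]{CGY} give the entropic version. They show that rank functions of real vectors are limits of scaled Gaussian entropy vectors, and then invoke the list of extreme rays of the discrete entropy cone and the discrete/continuous correspondence of \cite{Chan}. These are the simplest proofs that we know of. Both obtain a general point of $\Gamma$ as a combination of several degenerate limits. The proof below needs no extreme rays, rank functions or duality, and it reaches a generic point with one nonsingular matrix.

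Some of our ingredients are borrowed. The matrix in Lemma \ref{lem:six} is the classical parametrization of a correlation matrix by two correlations and a partial correlation; see, e.g., \cite{Joe}. The idea of varying the scale of $g$ comes from \cite{SH}, whose Appendix contains the same determinant identity and locates the scale at which the partial correlation vanishes. What we add is to prescribe the partial correlation from the start, so that there is only an equation to solve and nothing to maximize. The limit used for Theorem \ref{thm:hull} is an explicit instance of the tropical description of principal minors due to Al Ahmadieh, Rinc\'on, Vinzant and Yu \cite[Example 1.1]{ARVY}, and the stacking argument in that proof is the one in \cite[Theorem 2]{SH}.

\section{Entropy Region of 3 Gaussian Random Variables}\label{sec:main}

\subsection{Main Results}

For $A\subseteq\R^7$, let $\R_+A$ be the set of positive multiples of points of $A$, let $\cone A$ be the convex cone generated by $A$, and let $\conv A$ be its convex hull. A bar denotes closure.

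\begin{theorem}[Cone of 3 Scalar Gaussian Random Variables]\label{thm:main}
Let $g\in\Gamma$. Suppose that the minimum of $I_{12},I_{13},I_{23}$ is attained by exactly one pair $ij$, and that $I_{ij}$ and $I_{ij|k}$ are not both zero. Then $tg\in\cS$ for some $t>0$. Such $g$ are dense in $\Gamma$, and consequently
\begin{equation}\label{eq:main}
\overline{\R_+\cS}=\overline{\cone\cS}=\overline{\cone\cG}=\Gamma .
\end{equation}
\end{theorem}

Equation (\ref{eq:main}) contains \cite[Theorem 6]{SH}. The closure does not appear in the statement given there, but it is taken at the end of the proof. The next theorem shows that it cannot be omitted, and that the scalar and vector-valued cones agree even without it. To state it, note that
\begin{equation}\label{eq:c}
c=I_{ij}-I_{ij|k}=g_1+g_2+g_3-g_{12}-g_{13}-g_{23}+g_{123}
\end{equation}
does not depend on the pair $ij$.

\begin{theorem}[The Cone Without Closure]\label{thm:exact}
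We have $\cone\cS=\cone\cG$. A point of $\Gamma$ lies outside this cone if and only if $c\neq0$ and at least two of the six quantities in (\ref{eq:I}) vanish.
\end{theorem}

The last theorem shows that, up to closure, the vector-valued region is the convex hull of the scalar one, as stated in \cite[Theorem 5]{SH}. It also identifies that region.

\begin{theorem}[Region of 3 Vector-Valued Gaussian Random Variables]\label{thm:hull}
We have $\overline{\cG}=\overline{\conv\cS}=\Gamma$.
\end{theorem}

\subsection{Proof of the Main Theorem}

We first match every entry of $tg$ but one.

\begin{lemma}[Matching Six Entropies]\label{lem:six}
Let $g\in\Gamma$ satisfy $I_{13}\le I_{23}$. For $t>0$ put
\[
x=e^{-tI_{13}},\quad y=e^{-tI_{23}},\quad z=e^{-tI_{12|3}},\qquad
\rho=\sqrt{(1-x)(1-y)}-\sqrt{xy(1-z)} .
\]
Then $\rho\ge1-2x$ and $|\rho|<1$. If $g^{(t)}$ is obtained from $g$ by replacing the entry $g_{12}$ with $g_1+g_2+\frac1t\log(1-\rho^2)$, then $tg^{(t)}\in\cS$.
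\end{lemma}

\begin{IEEEproof}
We have $0<y\le x\le1$ and $0<z\le1$, so $\rho\ge(1-x)-x$. Consider
\[
C=\begin{bmatrix}
1&\rho&\sqrt{1-x}\\
\rho&1&\sqrt{1-y}\\
\sqrt{1-x}&\sqrt{1-y}&1
\end{bmatrix}.
\]
Its $2\times2$ principal minors are $\det C_{12}=1-\rho^2$, $\det C_{13}=x$ and $\det C_{23}=y$. The Schur complement of the last diagonal entry gives
\[
\det C=xy-\Big(\rho-\sqrt{(1-x)(1-y)}\Big)^2=xyz .
\]
The nested principal minors $1,x,xyz$ are positive, so $C$ is positive definite and $|\rho|<1$. Take Gaussian variables with correlation matrix $C$ and variances $e^{tg_i}$. Their entropy vector has entries $t\sum_{i\in s}g_i+\log\det C_s$. It equals $tg^{(t)}$, because (\ref{eq:I}) gives
\[
g_{i3}=g_i+g_3-I_{i3}\quad(i=1,2),\qquad g_{123}=g_1+g_2+g_3-I_{13}-I_{23}-I_{12|3}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Label the variables so that $I_{12}<I_{13}\le I_{23}$. With the notation of Lemma \ref{lem:six}, put $w=e^{-tI_{12}}$ and
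\[
F(t)=\rho-\sqrt{1-w}.
\]
At a zero of $F$ we have $1-\rho^2=w$, so that $g^{(t)}=g$ and $tg\in\cS$. Since $1-e^{-ta}=ta+O(t^2)$,
\[
\lim_{t\to0^+}\frac{F(t)}{\sqrt t}=-\sqrt{I_{12|3}}-\sqrt{I_{12}}<0 .
\]
On the other hand, $x/w\to0$ as $t\to\infty$, so for large $t$
\[
F(t)\ge(1-2x)-\Big(1-\frac w2\Big)=\frac w2-2x>0 .
\]
By the intermediate value theorem, $F$ has a zero $t>0$.

The convex set $\Gamma$ has interior points, such as $g_s=-|s|^2$, where all six quantities in (\ref{eq:I}) equal $2$. Its interior is therefore dense in it, and stays dense when the three hyperplanes $I_{ij}=I_{ik}$ are removed. The remaining points satisfy the hypothesis of the theorem. Hence $\Gamma\subseteq\overline{\R_+\cS}$, and (\ref{eq:main}) follows from (\ref{eq:chain}).
\end{IEEEproof}

This completes the proof of the theorem of Shadbakht and Hassibi.

\subsection{Proof of the Remaining Results}

In this subsection we use $g_1,g_2,g_3,I_{12},I_{13},I_{23},c$ as linear coordinates on $\R^7$. By (\ref{eq:c}), the cone $\Gamma$ is given by $I_{ij}\ge\max(0,c)$ for all three pairs.

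\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}]
Let $g\in\Gamma$. We have $g\in\cone\cS$ in each of the following cases.
\begin{enumerate}
\item None of the six quantities vanishes. Then $g$ is interior to $\Gamma=\overline{\cone\cS}$, and a convex subset of $\R^7$ has the same interior as its closure.
\item Exactly one of them vanishes. By (\ref{eq:c}), its pair $ij$ is the only minimizer of $I_{ij}$, and Theorem \ref{thm:main} applies.
\item $c=0$. For each pair $ij$, take a scalar Gaussian triple with variances $e^{g_1/3},e^{g_2/3},e^{g_3/3}$, in which $X_i$ and $X_j$ have correlation $\sqrt{1-e^{-I_{ij}}}$ and $X_k$ is independent of them. The three entropy vectors have $c=0$ and add up to $g$.
\end{enumerate}

It remains to show that $g\notin\cone\cG$ when $c\neq0$ and two of the quantities vanish. By (\ref{eq:c}), these two are both unconditional if $c<0$ and both conditional if $c>0$. After relabeling, either $I_{13}=I_{23}=0$ or $I_{13|2}=I_{23|1}=0$. If $g$ were a positive combination of points of $\cG$, each of those points would satisfy the same two equations. For a Gaussian triple with covariance $R$, they say that the blocks $(1,3)$ and $(2,3)$ of $R$, respectively of $R^{-1}$, vanish. In both cases $X_3$ is independent of $(X_1,X_2)$, so $I_{13}-I_{13|2}=0$. Summing over the combination gives $c=0$, a contradiction.
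\end{IEEEproof}

Theorem \ref{thm:hull} comes from the points at which the minimum of the $I_{ij}$ is tied. For these we let $t$ tend to infinity.

\begin{IEEEproof}[Proof of Theorem \ref{thm:hull}]
Suppose first that $g\in\Gamma$ and $0<I_{12}=I_{13}\le I_{23}$. For large $t$, Lemma \ref{lem:six} and the definition of $\rho$ give $0\le1-2x\le\rho\le\sqrt{1-x}$. Hence $x\le1-\rho^2\le4x$. As $x=e^{-tI_{12}}$, it follows that $g^{(t)}\to g$ as $t\to\infty$.

Now let $g$ be any interior point of $\Gamma$, labeled so that $m=I_{12}>0$ is the least of the $I_{ij}$. Write $g=\frac12(p+q)$, where $p$ and $q$ have the same coordinates $g_1,g_2,g_3,c$ as $g$, and have $(I_{12},I_{13},I_{23})$ replaced by
\[
(m,\;m,\;2I_{23}-m)\qquad\text{and}\qquad(m,\;2I_{13}-m,\;m),
\]
respectively. Both points lie in $\Gamma$, and the first paragraph applies to each after relabeling. Thus there are $p^{(N)}\to p$ and $q^{(N)}\to q$ with $Np^{(N)},Nq^{(N)}\in\cS$ for all positive integers $N$.

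Stack independent scalar triples with these two entropy vectors, together with $2N-2$ further independent triples of covariance equal to the identity, whose entropy vector is $0$. The result is a Gaussian triple with $T=2N$. Its entropy vector is the average of the $2N$ scalar ones, namely $\frac12(p^{(N)}+q^{(N)})$. This vector lies in $\cG\cap\conv\cS$ and tends to $g$. Both closures therefore contain $\Gamma$, and (\ref{eq:chain}) gives the reverse inclusions.
\end{IEEEproof}

{\em Remark:} Theorem \ref{thm:hull} contradicts \cite[Conjecture 1]{SH}, and a counterexample can be checked directly. Put $x_k=e^{-I_{ij}}$, with $x_3$ the largest. The conjecture asserts that every $g\in\overline{\cG}$ with $x_1x_2+x_3-x_1-x_2>0$ satisfies
\begin{equation}\label{eq:conj}
e^{g_{123}-g_1-g_2-g_3}\le\max\Big(0,\;x_1+x_2+x_3-2+2\sqrt{(1-x_1)(1-x_2)(1-x_3)}\Big).
\end{equation}
Take $T=2$ and unit variances. Let the first components of $X_1$ and $X_3$ have correlation $\sqrt7/4$, let the second components of $X_2$ and $X_3$ have the same correlation, and let all other correlations vanish. Then $(x_1,x_2,x_3)=(\frac34,\frac34,1)$ and $x_1x_2+x_3-x_1-x_2=\frac1{16}$. The left side of (\ref{eq:conj}) is $\frac9{16}$, while the right side is $\frac12$.

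\section{Discussions and Conclusions}\label{sec:disc}

We have obtained the Gaussian entropy cone for $n=3$ from one explicit family of covariance matrices. Forming a convex cone involves two operations, scaling and averaging. Theorems \ref{thm:main} and \ref{thm:hull} show that either one alone carries $\cS$ to a dense subset of the continuous entropy region. In particular $\overline{\R_+\cS}$ is convex, which settles for $n=3$ a point left open in \cite[Section IV]{CGY}.

The argument is tied to three variables by the equality $6+1=7$. For $n\ge4$, a covariance matrix and a scale supply only $\frac{n(n+1)}2+1<2^n-1$ parameters. The multiples of scalar Gaussian entropy vectors then form a set of measure zero, so a generic point cannot be reached exactly by a single matrix.

\section*{Appendix\\ The Entropy Region of 3 Continuous Random Variables}

We verify that every point of $\Gamma$ is the entropy vector of three real-valued random variables. The construction is standard. It combines shared variables and a modular sum, as in \cite{ZY}, with uniform noise added to integers, as in \cite[Lemma 5]{CGY}. The affine map (\ref{eq:g}) takes $\Gamma$ onto itself, so it suffices to realize each $g\in\Gamma$ as $g_s=h(X_s)$.

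Put $c^+=\max(c,0)$ and $c^-=\max(-c,0)$. Choose the following mutually independent variables:
\begin{itemize}
\item finite-valued $W$ and $W_{12},W_{13},W_{23}$, with Shannon entropies $H(W)=c^+$ and $H(W_{ij})=I_{ij}-c^+\ge0$;
\item $U_1,U_2$ uniform on $[0,1)$, and $V$ uniform on $[0,e^{-c^-})$.
\end{itemize}
Let $U_3=U_1+U_2+V \bmod 1$, let $N_i$ be a one-to-one integer encoding of $(W,W_{ij},W_{ik})$, and set $X_i=N_i+U_i$. The integer and fractional parts of $X_s$ are independent, so
\[
h(X_s)=H(N_s)+h(U_s).
\]

In the coordinates $(I_{12},I_{13},I_{23},c)$, the vector of the $H(N_s)$ takes the values $(I_{12},I_{13},I_{23},c^+)$. The $U_i$ are uniform and pairwise independent, and $h(U_1,U_2,U_3)=h(V)=-c^-$. Hence the vector of the $h(U_s)$ takes the values $(0,0,0,-c^-)$. The sum agrees with $g$ in these four coordinates. Rescaling the $X_i$ preserves them and sets $h(X_i)=g_i$ for $i=1,2,3$. Thus $h(X_s)=g_s$ for all $s$, and with (\ref{eq:chain}) we obtain $\cH=\Gamma$.

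\end{document}
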